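# A short proof of the sample complexity bound for smooth cuts on a manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Narayanan and Niyogi bounded the number of samples needed to learn a smooth cut of a $d$-dimensional submanifold of $\mathbb R^m$, independently of $m$. We give a short proof of their bound, whose probabilistic part is one Chernoff bound and one union bound. The proof also saves a factor $1/\epsilon$. The original statement calls its constant universal. We show that this is false when $d$ is large compared with $(\rho/\epsilon)^2$, where $\rho$ bounds the density, and we determine how the constant must grow.

## 1 Introduction

When data lie on a low dimensional submanifold $\mathcal M\subset\mathbb R^m$, one expects the cost of learning to depend on the geometry of $\mathcal M$ and not on $m$. Narayanan and Niyogi [12] made this precise for classifiers whose decision boundary is a smooth hypersurface of $\mathcal M$. Throughout, submanifolds are smooth, compact and without boundary.

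**Definition 1 (Condition number)** *The condition number $c(X)$ of a submanifold $X\subset\mathbb R^m$ is the reciprocal of its reach. The reach is the supremum of those $r$ for which normal segments of length $r$ issuing from distinct points of $X$ are disjoint.*

**Definition 2** *The class $\mathcal C_\tau$ consists of the indicators of closed subsets of $\mathcal M$ whose boundary $P$ in $\mathcal M$, called the cut, is empty or is a $(d-1)$-dimensional submanifold with $c(P)\le1/\tau$.*

This class can have infinite VC dimension. The main result of [12] (Theorem 7 there) is that it is nevertheless learnable under any distribution of bounded density. The proof applies Vapnik's relative deviation inequality to a bound on annealed entropy. That bound is reached by Poissonizing the sample, factoring the growth function over small cells, discarding the light cells, controlling the condition number of the cut under projections, and covering the projected cuts by slabs. We know of no other proof.

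**Question:** How much of this argument is needed, and with what constant does the theorem hold?

This paper makes three contributions.

1. We show that cells and slabs suffice. The union of the slabs has small measure, so one union bound replaces all the probabilistic steps above. A dimension count replaces the analysis of projections. This proves the theorem with a constant depending only on $d$, and with $1/\epsilon$ in place of $1/\epsilon^2$.

2. We show that the constant cannot be universal, as it is said to be in [12]. Read literally, the theorem fails for the uniform distribution on high dimensional spheres (Lemma 8).

3. A better estimate of the volume of the same slabs gives the correct constant, $\max(1,\Theta(\epsilon\sqrt d/\rho))^{d/2}$ times a universal factor. Thus the statement of [12] holds as written when $\epsilon\sqrt d/\rho\le1/90$, and it fails if $1/90$ is replaced by a sufficiently large number.

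## 2 Preliminaries

Let $\mathcal M\subset\mathbb R^m$ have dimension $d$ and $c(\mathcal M)\le1/\kappa$, and let $\mu$ be its uniform probability measure. Samples are drawn independently from a probability measure $\mathcal P$ with $d\mathcal P/d\mu\le\rho$, where $\rho\ge1$ is the $\rho_{max}$ of [12]. They are labeled by an arbitrary measurable $f:\mathcal M\to\{0,1\}$.

**Definition 3** *The risk of a classifier $\alpha$ is $R(\alpha)=\mathcal P(\alpha\ne f)$. Its empirical risk $R_{emp}(\alpha,\ell)$ is the fraction of the $\ell$ samples on which $\alpha\neq f$.*

**Definition 4 (Bracket)** *A bracket is a measurable map $g:\mathcal M\to\{0,1,*\}$, where $*$ means "abstain". It contains $\alpha$ if $g(x)=\alpha(x)$ whenever $g(x)\ne*$. Its size is $\mathcal P(g=*)$.*

We use Chernoff's bound [11, Thm 4.2] in the following form. If an event of probability $q$ has frequency $\hat q$ in $\ell$ independent trials, then
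$$\mathbb P\left[q-\hat q>\tfrac12\sqrt{\epsilon q}\right]\le e^{-\epsilon\ell/8}.\tag{1}$$

By comparison of volumes, an $\eta$-separated subset of the unit sphere of $\mathbb R^k$ has at most $(1+2/\eta)^k$ points. Hence the sphere has an $\eta$-net of at most that size. We also need the standard properties of the reach.

**Theorem 5** *Let $X\subset\mathbb R^m$ be a $k$-dimensional submanifold.*

*(i) (Federer [7, Thm 4.18]) We have $c(X)\le1/\tau$ if and only if $\operatorname{dist}(y-x,T_xX)\le|y-x|^2/(2\tau)$ for all $x,y\in X$.*

*Now suppose $c(X)\le1$.*

*(ii) ([1, Prop. A.1]) The second fundamental form of $X$ has norm at most $1$, its sectional curvatures lie in $[-2,1]$, and its injectivity radius is at least $\pi$. In particular, Taylor's formula gives $|\exp_xv-x-v|\le|v|^2/2$.*

*(iii) (By (ii) and Rauch's comparison theorem [3]) For $r\le1/8$, the map $\exp_x$ is a diffeomorphism from $\{|v|<r\}$ onto the open geodesic ball $B(x,r)$, with Jacobian between $0.9^k$ and $1.1^k$.*

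*(iv) ([13, Prop. 6.3]) If $|x-y|\le1/2$, the geodesic distance from $x$ to $y$ is at most $2|x-y|$.*

### 2.1 Remarks

The cells, and the idea of confining the cut to one of finitely many slabs in each cell, come from [12]. Proving uniform convergence by bracketing goes back to Blum [2] and DeHardt [5]. Dudley [6] estimated the entropy of Euclidean sets with smoothly parametrized boundaries, and Mammen and Tsybakov [10] applied bracketing to classification with smooth boundaries. Cuevas, Fraiman and Pateiro-López [4] proved uniform convergence, without rates, for Euclidean sets with reach bounded below.

Lemma 8 combines the bump construction of Kolmogorov and Tikhomirov [9] with concentration of measure. Lemma 12 is a computation in Fermi coordinates of the kind treated by Gray [8].

Our upper bounds use only that $\alpha$ is locally constant off its cut, so they apply equally to indicators of open sets.

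## 3 Learning Smooth Cuts by Bracketing

**Definition 6 (Packing number)** *$N_p(r)$ is the maximum number of disjoint open geodesic balls of radius $r$ in $\mathcal M$.*

**Notation 1** *For $0<\epsilon,\delta<1$, put*
$$\epsilon_r=\min\left(\frac\tau4,\frac\kappa4,1\right)\frac{\epsilon}{2\rho},\qquad H=N_p(\epsilon_r/2)\,d\ln\frac{d\rho}\epsilon,\qquad\lambda=\frac{\epsilon\sqrt d}\rho.$$
*To keep the logarithm away from zero we assume $d\rho/\epsilon\ge2$. This is automatic unless $d=1$ and $\epsilon>1/2$.*

The sample size in [12] is $C(\ln\frac1\delta+H)/\epsilon^2$, which satisfies the hypothesis of our main theorem.

**Theorem 7** *If $\ell\ge C(\ln\frac1\delta+H)/\epsilon$, then*
$$\mathbb P\left[\sup_{\alpha\in\mathcal C_\tau}\frac{R(\alpha)-R_{emp}(\alpha,\ell)}{\sqrt{R(\alpha)}}>\sqrt\epsilon\right]<\delta,\tag{2}$$
*where the ratio is read as $0$ if $R(\alpha)=0$. Here*

*(a) $C$ may be taken to depend only on $d$;*

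*(b) more precisely, one may take $C=300\max(1,90\lambda)^{d/2}$.*

**Proof:** Theorem 9 below provides a family $\mathcal G$ of at most $e^{C'H}$ brackets, each of size at most $\epsilon/2$, which together contain $\mathcal C_\tau$. Let $C=10\max(C',1)$.

For $g\in\mathcal G$, let $q_g$ and $\hat q_g$ be the probability and the sample frequency of the set $\{g=1-f\}$, on which $g$ gives a wrong label. By (1), outside an event of probability at most $e^{C'H-\epsilon\ell/8}<\delta$,
$$q_g-\hat q_g\le\tfrac12\sqrt{\epsilon q_g}\qquad\text{for all }g\in\mathcal G.$$
If $g$ contains $\alpha$, then $q_g\le R(\alpha)\le q_g+\epsilon/2$ and $\hat q_g\le R_{emp}(\alpha,\ell)$. Hence
$$R(\alpha)-R_{emp}(\alpha,\ell)\le\tfrac\epsilon2+\tfrac12\sqrt{\epsilon R(\alpha)}.$$
If $R(\alpha)\ge\epsilon$, the right side is at most $\sqrt{\epsilon R(\alpha)}$. Otherwise the left side is at most $R(\alpha)\le\sqrt{\epsilon R(\alpha)}$. ■

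The next lemma, which is not used later, shows that the growth of the constant in (b) is necessary even for the larger sample size of [12]. For instance, $\rho=1$ and $\epsilon=1/16$ force $C\ge d^{d/4}e^{-O(d)}$. A factor $\sqrt d$ is lost in [12] after Definition 20. There, cuts that bend by an amount of order $1/\tau_\square$ are placed in slabs of width $\epsilon_s/\sqrt d$, under the sole condition $\epsilon_s\ge2/\tau_\square$.

**Lemma 8** *There is a universal $c>0$ with the following property. Let $d\ge400$, $\epsilon\le1/16$ and $\lambda\ge1$. Let $\mathcal M$ be the unit sphere of $\mathbb R^{d+1}$, with $\kappa=1$ and $\tau=\delta=1/2$. Then for some $\mathcal P$ of density at most $\rho$ and some $f\in\mathcal C_\tau$, inequality (2) fails whenever*
$$1\le\ell\le(c\lambda)^{d/2}\left(\ln\tfrac1\delta+H\right)/\epsilon^2.$$

**Proof:** We raise the equator slightly and then bend it back near the sample points.

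Let $x_0=\langle x,e_0\rangle$ be a coordinate and let $f$ be the indicator of $\{x_0\ge0\}$. Choose $h$ so that $W=\{0\le x_0<h\}$ has $\mu(W)=4\epsilon/\rho\le1/4$. Let $\mathcal P$ be uniform on a set of measure $1/\rho$ containing $W$, so that $\mathcal P(W)=4\epsilon$. Chebyshev's inequality gives $\mu(0\le x_0<2/\sqrt d)\ge3/8$. Since the density of $x_0$ decreases on $[0,1]$, it follows that
$$h\le\frac{22\epsilon}{\rho\sqrt d}\le\frac1{10}.$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. The Hessian of $\phi(|x|^2)$ has operator norm at most a constant $L$ independent of $d$. Put $\sigma=\sqrt{10Lh}$, and call a sample point *isolated* if no other lies within Euclidean distance $2\sigma$. Let $\alpha$ be the indicator of $\{F\ge0\}\cap\mathcal M$, where
$$F(x)=x_0-h+h\sum_{z\text{ isolated}}\phi\left(|x-z|^2/\sigma^2\right).$$

*The classifier $\alpha$ belongs to $\mathcal C_{1/2}$.* The bumps have disjoint supports, so $\|\nabla^2F\|\le1/10$. Each bump has zero gradient at its center, so $|\nabla F-e_0|\le1/5$ on $\mathcal M$. Let $P=\{F=0\}\cap\mathcal M$ and $p\in P$. Then $0\le p_0\le h$, whence $|\langle p,\nabla F(p)\rangle|\le3/10$. The tangential gradient $u=\nabla F(p)-\langle p,\nabla F(p)\rangle p$ therefore has $|u|\ge1/2$. So $P$ is a smooth hypersurface, it is the cut of $\alpha$, and $p,u/|u|$ is an orthonormal basis of its normal space at $p$. For $q\in P$,
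$$|\langle q-p,p\rangle|=\tfrac12|q-p|^2,\qquad|\langle q-p,\nabla F(p)\rangle|\le\tfrac1{20}|q-p|^2,$$
the second by Taylor's formula. Thus $|\langle q-p,u\rangle|\le\frac15|q-p|^2$, and $\operatorname{dist}(q-p,T_pP)\le(\frac12+\frac25)|q-p|^2$. Theorem 5(i) gives $c(P)\le2$.

*The classifier $\alpha$ overfits.* A Euclidean ball of radius $t$ has $\mu$-measure at most $t^d$. Indeed, its trace on the sphere lies on the boundary of a convex subset of the ball, and surface area is monotone on convex bodies. Suppose that
$$\ell\rho(2\sigma)^d\le\epsilon/2.\tag{3}$$
Then the bumps cover $\mathcal P$-measure at most $\epsilon/2$. Since $\alpha$ errs on the rest of $W$, we have $R(\alpha)\ge3\epsilon$. At an isolated point $z$ we have $F(z)=z_0$, so $\alpha(z)=f(z)$. The expected fraction of points that are not isolated is at most $\epsilon/2$. By Markov's inequality, $R_{emp}(\alpha,\ell)\le\epsilon$ with probability at least $1/2$. The ratio in (2) is then at least $2\epsilon/\sqrt{3\epsilon}>\sqrt\epsilon$.

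*Comparison of sample sizes.* Condition (3) holds whenever
$$\ell\le\tfrac12\left(\frac{\lambda}{880L}\right)^{d/2}\left(\frac\rho\epsilon\right)^{d-1}.$$
Here $\epsilon_r=\epsilon/(16\rho)$. The centers of disjoint geodesic balls of radius $\epsilon_r/2$ are $\epsilon_r/2$-separated in $\mathbb R^{d+1}$, so $N_p(\epsilon_r/2)\le(65\rho/\epsilon)^{d+1}$. As $1/\epsilon\le\rho/\epsilon\le\sqrt d$, we get $(\ln2+H)/\epsilon^2\le e^{O(d)}(\rho/\epsilon)^{d-1}$ with a universal implied constant. The lemma follows. ■

It remains to construct the brackets.

**Theorem 9** *There is a family $\mathcal G$ of brackets of size at most $\epsilon/2$, with $\ln|\mathcal G|\le C'H$, such that every $\alpha\in\mathcal C_\tau$ is contained in one of them. Here*

*(a) $C'$ may be taken to depend only on $d$;*

*(b) more precisely, one may take $C'=30(90\lambda)^{d/2}$.*

This also bounds the annealed entropy studied in [12]. A bracket that abstains on $k$ of $n$ samples allows $2^k$ labelings, and $\mathbb E\,2^k\le(1+\epsilon/2)^n$. So the annealed entropy for $n$ samples is at most $C'H+\epsilon n/2$.

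### 3.1 Overview of the Proof of Theorem 9

1. Divide $\mathcal M$ into cells of radius $r$.
2. In each cell, the cut lies in a slab of width $O(r^2)$ taken from a finite list. The bracket abstains on the slab and copies the label on each side.
3. Choose $r$ so that the slabs have total probability at most $\epsilon/2$. Adding their volumes gives (a). Observing that they all lie in a thin tube around the cut gives (b).

Rescale all lengths, including $\epsilon_r$, so that $\min(\tau,\kappa)=1$. This leaves $H$ unchanged and gives $\epsilon_r\le\epsilon/(8\rho)$. Now $\mathcal M$ and every cut have condition number at most $1$, so Theorem 5 applies to them.

### 3.2 Dividing the manifold into cells

Fix $r\le1/8$ and take $N=N_p(r/2)$ disjoint balls $B(x_i,r/2)$. By maximality, the balls $B(x_i,r)$ cover $\mathcal M$. The cell $\mathcal M_i$ consists of the points of $B(x_i,r)$ that lie in no earlier ball of this cover.

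In the same way, $N_p(\epsilon_r/2)$ balls of radius $\epsilon_r$ cover $\mathcal M$. Comparing volumes by Theorem 5(iii) gives $N(0.45r)^d\le N_p(\epsilon_r/2)(1.1\epsilon_r)^d$, and hence
$$N\le(3\epsilon_r/r)^dN_p(\epsilon_r/2).\tag{4}$$

### 3.3 Constructing brackets from slabs

**Lemma 10 (Slab)** *Let $x\in\mathcal M$, and let the cut $P$ contain $p=\exp_xv_0$, where $|v_0|<r$. There is a unit vector $w\in T_x\mathcal M$, orthogonal to $T_pP$, such that*
$$|v|<r\ \text{ and }\ \exp_xv\in P\quad\Longrightarrow\quad|\langle v-v_0,w\rangle|\le3r^2.$$

**Proof:** Since $\dim T_x\mathcal M>\dim T_pP$, some unit vector $w\in T_x\mathcal M$ is orthogonal to $T_pP$. Let $q=\exp_xv\in P$. As $|q-p|\le2r$, Theorem 5(i) gives $|\langle q-p,w\rangle|\le2r^2$. By Theorem 5(ii), $q-p$ differs from $v-v_0$ by at most $r^2$. ■

In each $T_{x_i}\mathcal M$, fix an $r/2$-net of the unit sphere with at most $(5/r)^d$ points. Let $\mathcal G_r$ consist of the brackets that on each cell $\mathcal M_i$ are either a constant label or of the form
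$$g(\exp_{x_i}v)=\begin{cases}y_+&\text{if }\langle v,w'\rangle-kr^2>4r^2,\\ y_-&\text{if }\langle v,w'\rangle-kr^2<-4r^2,\\ *&\text{otherwise,}\end{cases}\qquad|v|<r.$$
Here $w'$ is in the net, $k$ is an integer with $|k|\le1+1/r$, and $y_\pm\in\{0,1\}$. There are at most $2+4(3/r)(5/r)^d\le r^{-5d}$ choices per cell. By (4),
$$\ln|\mathcal G_r|\le5d\ln(1/r)\,(3\epsilon_r/r)^dN_p(\epsilon_r/2).\tag{5}$$

Given $\alpha\in\mathcal C_\tau$ with cut $P$, we choose $g_\alpha\in\mathcal G_r$ containing $\alpha$, one cell at a time. If $B(x_i,r)$ misses $P$, then $\alpha$ is constant on it, and we use that constant. Otherwise apply Lemma 10 at $x_i$. Round $w$ to the nearest $w'$ in the net, and round $\langle v_0,w\rangle$ to the nearest multiple $kr^2$. For $|v|<r$ this gives
$$\left|\langle v,w'\rangle-kr^2-\langle v-v_0,w\rangle\right|\le r^2.\tag{6}$$
Thus the slab $|\langle v,w'\rangle-kr^2|\le4r^2$ contains every such $v$ with $\exp_{x_i}v\in P$. The two remaining parts of the ball $\{|v|<r\}$ are convex, and their images miss $P$. So $\alpha$ is constant on each image, and we take these constants as $y_\pm$.

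We let $\mathcal G=\{g_\alpha:\alpha\in\mathcal C_\tau\}\subset\mathcal G_r$. Only the choice of $r$ remains.

### 3.4 Proof of Theorem 9(a)

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. By Theorem 5(iii), $g_\alpha$ abstains on a part of $\mathcal M_i$ of volume at most
$$1.1^d\cdot8r^2(2r)^{d-1}\le K_d\,r\operatorname{vol}B(x_i,r/2),\qquad K_d:=4\cdot5^d/\omega_d\ge4.$$
The balls $B(x_i,r/2)$ are disjoint, so $g_\alpha$ has size at most $\rho K_dr$. Take $r=\epsilon/(2K_d\rho)$. Then $\epsilon_r/r\le K_d/4$, and (5) gives $\ln|\mathcal G|\le C'H$ with $C'$ depending only on $d$. ■

The proof of Theorem 7(a) is now complete.

### 3.5 Volumes of tubes and the proof of Theorem 9(b)

To obtain the precise constant, we keep the same brackets and estimate their size more carefully.

**Lemma 11** *If $g_\alpha(z)=*$, then $z$ is within geodesic distance $40r^2$ of $P$.*

**Proof:** Let $x=x_i$, $p$ and $w$ be as in Lemma 10 for the cell of $z$. By (6) and Theorem 5(ii), $|\langle z-p,w\rangle|\le6r^2$. Let $n\in T_p\mathcal M$ be a unit normal to $P$.

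By Theorem 5(i), the points $x$ and $\exp_x(rw)$ lie within $r^2/2$ and $2r^2$, respectively, of $p+T_p\mathcal M$. Their difference is within $r^2/2$ of $rw$. So $\operatorname{dist}(w,T_p\mathcal M)\le3r\le3/8$. Since $w\perp T_pP$, it follows that $|\langle n,w\rangle|\ge1/2$.

Write $z-p=u+\beta n+e$ with $u\in T_pP$ and $e\perp T_p\mathcal M$. Then $|u|\le2r$, and $|e|\le2r^2$ by Theorem 5(i). Taking the inner product with $w$ gives $|\beta|\le16r^2$. By Theorem 5(ii) applied to $P$, some $q\in P$ is within $2r^2$ of $p+u$. Hence $|z-q|\le20r^2\le1/2$, and Theorem 5(iv) finishes the proof. ■

**Lemma 12 (Tube)** *The points of $\mathcal M$ within geodesic distance $s$ of $P$ occupy volume $V(s)\le8\sqrt d\,s\operatorname{vol}\mathcal M$.*

**Proof:** Let $\Sigma$ be the compact manifold of pairs $(p,n)$, where $p\in P$ and $n\in T_p\mathcal M$ is a unit normal to $P$. Define $E(p,n,t)=\exp_p(tn)$ on $\Sigma\times(-\frac12,\frac12)$.

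*The Jacobian.* In a parallel frame along $t\mapsto E(p,n,t)$, the differential of $E$ is $\operatorname{diag}(Y(t),1)$, where $Y$ solves the Jacobi equation
$$Y''=-KY,\qquad Y(0)=I,\qquad Y'(0)=A.$$
By Theorem 5(ii), the curvature matrix $K$ and the shape operator $A$ of $P$ have operator norms at most $2$ and $1$. On $[-\frac12,\frac12]$, Taylor's formula gives $\max\|Y\|\le\frac32+\frac14\max\|Y\|$. Hence $\|Y\|\le2$ and
$$\|Y-I-tA\|\le2t^2.$$
In particular $\|Y-I\|<1$ for $|t|<\frac12$, so $E$ is a local diffeomorphism. For $|t|\le\frac14$ we have $\|Y-I\|\le\frac32|t|\le\frac38$, and the power series of the logarithm gives $\|\log Y-tA\|\le4t^2$. Taking traces,
$$|\ln\det Y-t\operatorname{tr}A|\le4dt^2.\tag{7}$$

*The map $E$ is injective on $\Sigma\times(0,\frac14)$.* First, if $q=E(p,n,t)\in P$, then Theorem 5(ii) and (i) give
$$|t|-t^2/2\le|\langle q-p,n\rangle|\le t^2/2,$$
so $t=0$. Now suppose $E(p,n,t)=E(p',n',t')$ with $0<t,t'<\frac14$. Follow the second normal geodesic back to $p'$, and lift this path through $E$ starting at $(p,n,t)$. The last coordinate of the lift changes at speed at most $1$. The lift therefore stays in the compact set $\Sigma\times[-t-t',t+t']$ and exists to the end. Its endpoint maps to $p'\in P$, so it is $(p',\pm n',0)$. By uniqueness of lifts, it began at $(p',n',t')$ or at $(p',-n',-t')$. As $t>0$, we conclude that $(p,n,t)=(p',n',t')$.

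*The volume.* Put $s_0=1/(4\sqrt d)$. The lemma is trivial for $s>s_0$. Shortest paths to $P$ meet it normally, so for $s\le s_0$,
$$V(s)=\int_P\int_{-s}^s\det Y\,dt\,dp,$$
with either choice of normal at each $p$. By (7), $V(s)/s$ is within a factor $e^{1/4}$ of
$$\int_P\int_0^12\cosh(s\theta\operatorname{tr}A)\,d\theta\,dp,$$
which is nondecreasing in $s$. Therefore $V(s)/s\le e^{1/2}V(s_0)/s_0\le8\sqrt d\operatorname{vol}\mathcal M$. ■

By Lemmas 11 and 12, each $g_\alpha$ has size at most $320\rho\sqrt d\,r^2$. Choose
$$r^2=\frac{\epsilon}{640\rho\sqrt d}.$$
Then $r\le1/8$ and the size is at most $\epsilon/2$. Moreover $(3\epsilon_r/r)^2\le90\lambda$ and $\ln(1/r)\le6\ln(d\rho/\epsilon)$. So (5) gives $\ln|\mathcal G|\le30(90\lambda)^{d/2}H$. This proves Theorem 9(b), and with it Theorem 7(b). ■
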